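# An Exact Existence Criterion for Wasserstein Singular Vectors and Metric Dowker Duality without Small Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein singular vectors (WSV) are metrics on the rows and on the columns of a data matrix, each proportional to the transport distance over the other. They are known to exist when the matrix has no nontrivial lumping. We remove this hypothesis and determine exactly which matrices have them. Every lumping carries three contraction rates. A solution exists if and only if, for every nontrivial lumping, the first rate is below the second or all three coincide. The criterion is decidable in polynomial time, whereas the earlier sufficient condition is coNP-complete. When it holds, a canonical solution can be approximated in polynomial time, although solutions need not be unique even without lumpings. We also show that the two metrics agree whenever the singular value $\lambda$ is close to one, however widely the features are spread. With $\varepsilon=1-\lambda^4$, their relative Gromov–Wasserstein distance is at most $\sqrt{\varepsilon\log(5/\varepsilon)}$, and this is optimal up to a constant factor.

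## 1 Introduction

A nonnegative data matrix has two geometries. Its samples are distributions over features, and its features are distributions over samples. Optimal transport turns a metric on either side into a metric on the other. Huizing et al. (2022) proposed to learn both at once as an eigenvector of this operation, and proved existence in the presence of a regularizer.

Anonymous (2026) proved existence without regularization for *unlumpable* matrices, those that do not factor through a nontrivial merging of rows and columns. That paper also established a metric Dowker duality: the two geometries are close if the features have small spread over the samples. It leaves open which lumpable matrices have a solution, and whether the solution of an unlumpable matrix is unique.

Lumpable matrices form a null set, but structured data lie in it. Independent factors, repeated blocks and symmetries all produce lumpings. We show that existence is then decided by a competition between distances across the merged classes and distances inside them.

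Our contributions are:

- A necessary and sufficient condition for existence, valid for every matrix, and the exact codimension of the set where existence fails (Theorem 1, Corollary 1).
- A polynomial-time algorithm that decides existence and computes a canonical solution (Theorem 2).
- Metric Dowker duality from the singular value alone, at the optimal rate. Its hypothesis is strictly weaker than small spread (Theorem 3, Proposition 1).
- Unlumpable matrices with a continuum of non-proportional solutions (Proposition 3).

## 2 Wasserstein singular vectors

Let $X,Y$ be disjoint finite sets with at least two elements each. A *coupling* is a probability distribution $\pi$ on $X\times Y$ with positive marginals $\mu_X,\mu_Y$. Its conditionals are $\varphi_x=\pi(x,\cdot)/\mu_X(x)$ and $\psi_y=\pi(\cdot,y)/\mu_Y(y)$. A *positive eigen-pair* consists of metrics $d=(d_X,d_Y)$ and a number $\lambda\ge0$ such that, for all $x,x',y,y'$,

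$$\mathcal W_2^{d_Y}(\varphi_x,\varphi_{x'})=\lambda\,d_X(x,x'),\qquad \mathcal W_2^{d_X}(\psi_y,\psi_{y'})=\lambda\,d_Y(y,y').\tag{1}$$

Here $\mathcal W_2^d=(\mathsf{OT}^{d^2})^{1/2}$, and $\mathsf{OT}^v$ is the least cost of a transport plan for the ground cost $v$.

**Notation.** Let $E$ be the set of two-element subsets of $X$ or of $Y$. A vector $v\in\mathbb R_{\ge0}^E$ is a pair of symmetric costs with zero diagonal, and $\mathbf 1$ is the pair of discrete metrics. Put

$$T(v)(\{x,x'\})=\mathsf{OT}^{v_Y}(\varphi_x,\varphi_{x'}),\qquad T(v)(\{y,y'\})=\mathsf{OT}^{v_X}(\psi_y,\psi_{y'}).$$

With $v=d^2$, equation (1) becomes $T(v)=\lambda^2v$. Inequalities and minima of vectors are entrywise, and $\rho$ denotes spectral radius.

**Policies.** A *policy* selects, for each $e\in E$, a vertex $\gamma_e$ of the polytope of plans between the two conditionals indexed by $e$. We identify it with the substochastic $E\times E$ matrix

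$$M(e,\{z,z'\})=\gamma_e(z,z')+\gamma_e(z',z),$$

whose entries between pairs on the same side are zero. There are finitely many policies. All satisfy $T(v)\le Mv$, and for each $v$ some policy gives equality. We call such a policy *optimal for $v$*.

A nonempty set $C\subseteq E$ is *closed under $M$* if $M(e,e')=0$ for all $e\in C$ and $e'\notin C$. Writing $M_C$ for the principal submatrix, define

$$r(C)=\min\{\rho(M_C): C\text{ is closed under }M\},\qquad \min\emptyset=\infty .$$

The *rate* of $\pi$ is $r=r(E)\in[0,1]$.

**Lumpings.** A *lumping* $Q$ is a partition of $X$ together with a partition of $Y$ such that rows $\varphi_x$ in one class give the same mass to each class of $Y$, and columns $\psi_y$ in one class give the same mass to each class of $X$. Let $E_Q\subseteq E$ be the set of pairs lying inside a class. The lumping is *nontrivial* if $\emptyset\ne E_Q\ne E$, and $\pi$ is *unlumpable* if it has no nontrivial lumping. Summing $\pi$ over classes gives the quotient coupling $\pi/Q$.

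**Definition 1 (Rates of a lumping).** The *outer*, *inner* and *avoiding* rates of a nontrivial lumping are

$$r_{\rm out}(Q)=\text{the rate of }\pi/Q,\qquad r_{\rm in}(Q)=r(E_Q),\qquad r_{\rm av}(Q)=\min_{\emptyset\ne C\subseteq E\setminus E_Q}r(C).$$

A policy couples two random walkers that alternate between $X$ and $Y$, and a smaller rate means that they meet faster. The outer rate measures how fast their classes can be made to meet. The inner rate concerns walkers kept in a common class. The avoiding rate concerns walkers that may enter a common class only by meeting.

**Existence.** For $s>r$ the equation

$$s\,z_s=T(z_s)+\mathbf 1\tag{2}$$

has a unique nonnegative solution (Lemma 1). After rescaling, it is the eigenproblem with a constant regularizer, which vanishes as $s\downarrow r$.

**Theorem 1 (Exact existence criterion).** *For every coupling $\pi$ the following are equivalent.*

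1. *$\pi$ has a positive eigen-pair.*
2. *Every nontrivial lumping $Q$ satisfies*
$$r_{\rm out}(Q)<r_{\rm in}(Q)\qquad\text{or}\qquad r_{\rm out}(Q)=r_{\rm in}(Q)=r_{\rm av}(Q).$$
3. *The limit $v^*=\lim_{s\downarrow r}(s-r)z_s$ has finite, positive entries.*

*In that case $v^*$ is itself a metric pair, and $d=\sqrt{v^*}$ solves (1). Every positive eigen-pair has $\lambda=\sqrt r$, and $\lambda>0$ unless $\pi=\mu_X\otimes\mu_Y$.*

The existence theorem of Anonymous (2026) is the case in which condition 2 is vacuous. The equivalence answers the question in Remark 1 of that paper.

The proof is in Section A. Each entry of $z_s$ grows like an integer power of $1/(s-r)$, and the triangle inequality turns the sublevel sets of the exponent into lumpings. An exponent $0$ produces a lumping with $r_{\rm in}<r_{\rm out}$. An exponent above $1$ produces one with $r_{\rm in}\le r_{\rm out}<r_{\rm av}$. Under condition 2 all exponents therefore equal $1$.

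Call $\pi$ *reduced* if its row conditionals are pairwise distinct and so are its column conditionals. This is necessary for a positive eigen-pair with $\lambda>0$.

**Corollary 1 (The exceptional set).** *Let $m=|X|$ and $n=|Y|$. The reduced couplings without a positive eigen-pair form a semialgebraic subset of the simplex. It is empty if $\min(m,n)=2$, and otherwise has codimension exactly $m+n-4$.*

**Computation.** Condition 2 can involve exponentially many lumpings and policies, but none of them has to be enumerated.

**Theorem 2 (Complexity).** *Let $\pi$ be rational, with binary encoding length $L$.*

*(a) Existence of a positive eigen-pair is decidable in time polynomial in $L$. If one exists, $v^*/\max v^*$ can be computed to entrywise relative error $\delta$ in time polynomial in $L$ and $\log(1/\delta)$.*

*(b) Deciding whether $\pi$ is unlumpable is coNP-complete, already for $|X|=2$.*

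## 3 Metric Dowker duality

**Comparison.** Fix a positive eigen-pair. The *spread* of a distribution $\alpha$ on $X$ is given by $\sigma^2(\alpha)=\frac12\sum_{x,x'}\alpha(x)\alpha(x')d_X(x,x')^2$. Write

$$\sigma=\sigma(\mu_X),\qquad \bar\sigma_Y^2=\sum_y\mu_Y(y)\,\sigma^2(\psi_y).$$

We compare the two sides in the order-one Gromov–Wasserstein distance (Mémoli, 2011),

$$d_{\rm GW}=\tfrac12\min_\gamma\sum_{x,y,x',y'}|d_X(x,x')-\lambda d_Y(y,y')|\,\gamma(x,y)\gamma(x',y'),$$

where $\gamma$ has marginals $\mu_X,\mu_Y$. Anonymous (2026, Theorem 3) shows that $d_{\rm GW}\le\sqrt2\,\bar\sigma_Y$ by replacing each feature with a point. The next bound does not require features to be localized.

**Theorem 3 (Duality from the singular value).** *Let $(d,\lambda)$ be a positive eigen-pair and $\varepsilon=1-\lambda^4$. Then*

$$d_{\rm GW}\le\sigma\sqrt{\varepsilon\log(5/\varepsilon)},\tag{3}$$

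*where the right side is $0$ at $\varepsilon=0$. For independent draws $(x,y),(x',y')$ from $\pi$,*

$$\mathbb E\big[(d_X(x,x')^2-\lambda^2d_Y(y,y')^2)^2\big]\le\varepsilon\,\mathbb E\big[d_X(x,x')^4\big].\tag{4}$$

*The rate in (3) is optimal: there are $c>0$ and a sequence of couplings with positive eigen-pairs for which $0<\varepsilon\to0$ and $d_{\rm GW}\ge c\,\sigma\sqrt{\varepsilon\log(5/\varepsilon)}$.*

The proof is in Section B. An independent plan costs at least as much as an optimal one. Each squared distance therefore almost dominates the other in conditional mean, and this forces the two to be close.

**Proposition 1 (Small spread forces $\lambda$ near one).** *Every positive eigen-pair has $\varepsilon\le4\bar\sigma_Y/\sigma$. If $d_X^2$ is a metric, then $\varepsilon\le2\bar\sigma_Y^2/\sigma^2$.*

Thus (3) gives $d_{\rm GW}/\sigma\to0$ whenever the spread bound does. The converse fails (Section 4.3).

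## 4 Examples

Propositions 2 and 3 are proved in Section C.

### 4.1 All three rates are needed

For $0<a\le\frac14$ and $|b|\le\frac14$, consider the $3\times3$ coupling

$$\pi_{a,b}=\tfrac1{36}\big[(1,2,3)^{\otimes2}+a\,(1,2,-3)^{\otimes2}+4b\,(1,-1,0)^{\otimes2}\big].$$

**Proposition 2.** *Merging $1$ and $2$ on both sides is a lumping with $r_{\rm out}=a$ and $r_{\rm in}=|b|$. A positive eigen-pair exists if and only if $|b|>a$ or $b=a$.*

The couplings $\pi_{a,a}$ and $\pi_{a,-a}$ have full support and the same marginals, and this lumping has the same outer and inner rates in both. The avoiding rate separates them.

### 4.2 Unlumpability does not give uniqueness

**Proposition 3.** *Let $p\ge5$ be prime, let $X,Y$ be copies of $\mathbb Z_p$, and let*

$$\pi(x,y)\propto2+2\cdot1_{y=x}-1_{y=x+1}.$$

*Then $\pi$ is unlumpable. Let $g$ be any even function on $\mathbb Z_p$ with $g(0)=0$, $g(\pm1)=2$ and all other values in $[1,2]$. Then $d(z,z')=\sqrt{g(z-z')}$, taken on both sides, is a positive eigen-pair with $\lambda^2=3/(2p+1)$.*

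This is a family of non-proportional solutions with $(p-3)/2$ parameters.

### 4.3 Duality without localized features

Let $\pi$ be uniform on the incident point–line pairs of a projective plane of order $q$. Each conditional is uniform on $q+1$ elements, and two conditionals on one side share exactly one element. The discrete metrics therefore solve (1) with $\lambda^2=q/(q+1)$. The spread bound equals $\sqrt{q/(q+1)}$ and tends to $1$. The bound (3) is $O(\sqrt{(\log q)/q})$ and tends to the true value $0$.

## 5 Related work

**Wasserstein singular vectors.** The problem is due to Huizing et al. (2022), who also mention the constant regularizer in (2). The closest work is Anonymous (2026). From it we take the use of two-sided lumpings, the invariance of the pseudometric cone, the pullback from a quotient, and the formulation of metric Dowker duality.

**Nonlinear Perron–Frobenius theory.** Lins (2021, Theorems 3.1 and 3.6) compares Collatz–Wielandt numbers on complementary sets of coordinates. Strict inequalities give a positive eigenvector, a strict reverse inequality excludes one, and equality is left undecided. Our comparison of outer and inner rates follows this pattern. We show that only lumpings need to be tested, and the avoiding rate decides equality.

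Bondarenko (2006) shows that a minimum of nonnegative matrices with independently chosen rows has a positive eigenvector exactly when a matrix of minimal growth has one. His procedure for finding that matrix inspects the whole family. Our exponents are a resolvent counterpart of the principal partitions of Rothblum (1975), Zijm (1982) and Bondarenko. Comparing policies as rational functions goes back to Blackwell (1962).

**Algorithms.** Linear programming and algebraic separation bounds have been used to determine growth rates in entropy games (Asarin et al., 2016; Akian et al., 2019). Linear programming also computes bisimulation metrics, whose equation resembles (2) (Chen et al., 2012). We use these tools to read off pole orders, since the growth rate alone does not decide existence.

**Eigendistances of Markov chains.** The proof of Proposition 1 is the Bonnet–Myers argument of Ollivier (2009). The optimality example uses the classical metric built from a monotone eigenfunction of a birth–death chain (Chen, 1996). Völlering (2017) studies the one-sided problem and its relation to lumpings. Theorem 3.8 of that preprint asserts uniqueness for finite chains without nontrivial lumpings. The kernel $\varphi$ of Proposition 3 is a counterexample to that statement as written.

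## 6 Outlook

Theorem 1 settles existence and selects one solution, but we do not describe the set of all solutions. The algorithm of Theorem 2 uses very high precision and is not meant for large data sets. Theorem 3 concerns average distortion, and we do not improve the Gromov–Hausdorff bound of Anonymous (2026). It does suggest $1-\lambda$ as a training objective for representations whose features cannot be localized.

## Reproducibility statement

All proofs are given below. They use no numerical computation and have not been machine-checked.

## A Proofs for Section 2

The map $T$ is continuous, monotone and positively homogeneous. By the gluing lemma it preserves pseudometric pairs. We use three standard facts about a nonnegative square matrix $A$:

- $\rho(A)$ is an eigenvalue with a nonnegative left eigenvector, and no principal submatrix has a larger spectral radius.
- If $Av\ge\theta v$ with $0\ne v\ge0$, then $\rho(A)\ge\theta$.
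- If $Av\le\theta v$ with $v>0$, then $\rho(A)\le\theta$. The conclusion is strict if the hypothesis is strict in every entry.

Two distributions agree on the classes of a partition exactly when some plan between them moves mass only inside classes. Such plans form a face of the transport polytope, so one of them is a vertex. Hence **a pair of partitions $Q$ with $E_Q\neq\emptyset$ is a lumping if and only if $E_Q$ is closed under some policy.**

Lemmas 1 and 2 need only $E\ne\emptyset$. They therefore also apply to quotients in which one side is a single point.

### A.1 The regularized equation

For a policy with $\rho(M)<s$, put $R_M(s)=(sI-M)^{-1}\mathbf 1$. The inverse is nonnegative by the Neumann series.

**Lemma 1.** *For $s>r$, equation (2) has a unique solution $z_s\ge0$. It is a metric pair with $z_s\ge\mathbf 1/s$, and it dominates every $w\ge0$ with $sw\le T(w)+\mathbf 1$. Every policy optimal for $z_s$ has $\rho(M)<s$, and*

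$$z_s=\min\{R_M(s):\rho(M)<s\}.\tag{5}$$

*Proof.* If $sw\le T(w)+\mathbf 1$, then $(sI-M)w\le\mathbf 1$ for every policy. Hence

$$w\le R_M(s)\quad\text{whenever }\rho(M)<s.\tag{6}$$

At least one such policy exists because $s>r$. The iterates $w_0=0$, $w_{j+1}=(T(w_j)+\mathbf 1)/s$ are increasing pseudometric pairs. They satisfy $sw_j\le T(w_j)+\mathbf 1$, so they are bounded by (6). Their limit solves (2) and is a pseudometric pair.

Now let $z\ge0$ be any solution and let $M$ be optimal for it. Then $z\ge\mathbf 1/s$ and $Mz=sz-\mathbf 1<sz$. Thus $\rho(M)<s$ and $z=R_M(s)$. Together with (6), this proves domination, uniqueness and (5). □

### A.2 Pole orders define lumpings

For $s$ slightly above $r$, the minimum in (5) runs over the fixed finite set of policies with $\rho(M)=r$. Two distinct rational functions cross only finitely often. Each entry of $z_s$ therefore agrees with a single rational function on a right neighbourhood of $r$. Since $z_s\ge\mathbf 1/s$, there are integers $k(e)\ge0$ and constants $c(e)>0$ with

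$$z_s(e)\sim c(e)(s-r)^{-k(e)}\qquad(s\downarrow r).$$

Put $K=\max_ek(e)$ and $F_j=\{e:k(e)\le j\}$.

**Lemma 2.**

*(a) $K\ge1$. The limit $u=\lim_{s\downarrow r}(s-r)^Kz_s$ is a nonzero pseudometric pair with $T(u)=ru$ and zero set $F_{K-1}$. No nonnegative eigenvector of $T$ has an eigenvalue above $r$.*

*(b) Every set $C$ with $r(C)\le r$ meets $F_1$.*

*(c) If $F_j\ne\emptyset$, then $F_j=E_{Q_j}$ for a lumping $Q_j$, and $r(F_j)\le r$. For $j=0$ this inequality is strict.*

*Proof.* (a) A policy optimal for $z_s$ satisfies $Mz_s\le(s-1/\max z_s)z_s$. Therefore $r\le s-1/\max z_s$, that is, $\max z_s\ge1/(s-r)$. So $K\ge1$. Multiplying (2) by $(s-r)^K$ and passing to the limit gives the claims about $u$. If $T(v)=\theta v$ with $0\ne v\ge0$, then $Mv\ge\theta v$ for every policy, so $r\ge\theta$.

(b) Choose $M$ under which $C$ is closed and $\rho(M_C)\le r$. Let $\ell\ge0$ be a left eigenvector of $M_C$ for $\rho(M_C)$. On $C$ we have $sz_s\le M_Cz_s+\mathbf 1$. Hence

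$$(s-r)\langle\ell,z_s|_C\rangle\le\langle\ell,\mathbf 1\rangle,$$

and $k\le1$ on the support of $\ell$.

(c) For three distinct points on one side, the triangle inequality for $z_s$ gives

$$k(\{z,z''\})\le\max\big(k(\{z,z'\}),k(\{z',z''\})\big).$$

So $F_j=E_{Q_j}$ for a pair of partitions $Q_j$.

Some policy $M$ is optimal for $z_s$ along a sequence $s\downarrow r$, and $\rho(M)=r$ by Lemma 1. Along this sequence $M(e,e')z_s(e')\le sz_s(e)$. Thus $M(e,e')>0$ implies $k(e')\le k(e)$, and $F_j$ is closed under $M$. Hence $Q_j$ is a lumping and $r(F_j)\le r$.

On $F_0$ the vector $z_s$ converges to the positive vector $c$. In the limit $M_{F_0}c=rc-\mathbf 1<rc$ on $F_0$, so $r(F_0)<r$. □

**Lemma 3 (Quotients).** *For a nontrivial lumping $Q$, the rate $r_{\rm out}(Q)$ is the largest eigenvalue of $T$ on nonzero pseudometric pairs vanishing on $E_Q$. In particular $r_{\rm out}(Q)\le r$.*

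*Proof.* By the triangle inequality, these pairs are exactly the pullbacks of nonzero pseudometric pairs on the classes. By the definition of a lumping, the conditionals of $\pi/Q$ are the pushforwards of those of $\pi$.

A plan between two distributions pushes forward to a plan between their pushforwards. Conversely, a plan between the pushforwards lifts: divide the mass on each pair of classes in proportion to the product of the two distributions. Both operations preserve the cost when the ground cost is a pullback. Thus pullback intertwines the maps $T$ of $\pi/Q$ and of $\pi$. Now apply Lemma 2(a) to $\pi/Q$ and to $\pi$. □

### A.3 Proof of Theorem 1

*1 implies 2.* Let $v=d^2>0$, so that $T(v)=\lambda^2v$. If $C$ is closed under a policy $M'$, then $M'_Cv\ge\lambda^2v$ on $C$. Hence $r(C)\ge\lambda^2$ for every $C$. Fix a policy $M$ optimal for $v$. It has $\rho(M)=\lambda^2$, so $\lambda^2=r$. With Lemma 3, every nontrivial lumping satisfies

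$$r_{\rm out}(Q)\le r\le\min\big(r_{\rm in}(Q),r_{\rm av}(Q)\big).$$

Suppose $r_{\rm out}(Q)=r_{\rm in}(Q)$. Both then equal $r$, and Lemma 3 provides $0\ne u'\ge0$ that vanishes on $E_Q$ and satisfies $T(u')=ru'$. Put

$$t=\max_e\frac{u'(e)}{v(e)}>0,\qquad w=tv-u'\ge0,\qquad C=\{e:w(e)=0\}.$$

The set $C$ is nonempty and disjoint from $E_Q$. Since $Mv=rv$ and $Mu'\ge ru'$, we have $0\le Mw\le rw$. So $Mw$ vanishes on $C$, which means that $C$ is closed under $M$. Then $M_Cv=rv$ on $C$, so $r(C)\le r$ and $r_{\rm av}(Q)=r$.

*2 implies 3.* If $j<K$ and $F_j\ne\emptyset$, then $Q_j$ is nontrivial and the eigenvector $u$ of Lemma 2(a) vanishes on $F_j$. By Lemma 3, $r_{\rm out}(Q_j)=r$.

If $F_0\ne\emptyset$, Lemma 2(c) now gives $r_{\rm in}(Q_0)<r_{\rm out}(Q_0)$, which violates condition 2. So $k\ge1$ everywhere.

Lemma 2(b) with $C=E$ shows that $F_1\ne\emptyset$. If $K\ge2$, parts (b) and (c) give

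$$r_{\rm in}(Q_1)\le r=r_{\rm out}(Q_1)<r_{\rm av}(Q_1),$$

which again violates condition 2. Hence $k\equiv1$, and this is condition 3.

*3 implies 1.* Here $K=1$ and $v^*=u$ is a metric pair with $T(v^*)=rv^*$. The square root of a metric is a metric, so $\sqrt{v^*}$ is a positive eigen-pair.

Finally, $\lambda=0$ in (1) forces all $\varphi_x$ to coincide, so that $\pi=\mu_X\otimes\mu_Y$. □

In particular, a positive eigen-pair exists if and only if $k$ is constant. Indeed, constant $k$ makes $u$ positive, and existence gives $k\equiv1$.

### A.4 Proof of Corollary 1

The set is semialgebraic by quantifier elimination.

*Lower bound on the codimension.* Let $\pi$ be reduced and have no positive eigen-pair. Then $T(\mathbf 1)>0$, so $r>0$. Since $k$ is not constant, $Q=Q_{K-1}$ is a nontrivial lumping with $r_{\rm out}(Q)=r$. Let it have $p$ classes in $X$ and $q$ classes in $Y$.

A quotient with a one-point side has rate $0$, so $p,q\ge2$. If one partition consisted of singletons, then so would the other, because $\pi$ is reduced. Hence $p\le m-1$ and $q\le n-1$. This is impossible if $\min(m,n)=2$.

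The couplings for which $Q$ is a lumping are those that, on each block $U\times V$ of classes, have the form

$$\pi(x,y)=\bar\pi(U,V)\,\alpha(x)\beta(y)+S(x,y).$$

Here $\bar\pi=\pi/Q$, the weights $\alpha,\beta$ are positive and sum to one on each class, and $S$ has zero row and column sums in each block. These parameters are determined by $\pi$. Their number is $pq-1+(m-p)+(n-q)+(m-p)(n-q)$, so the codimension is

$$(p-1)(n-q)+(q-1)(m-p)\ge m+n-4 .$$

The inequality applies $ij\ge i+j-1$ to both products of positive integers. There are finitely many $Q$, so the lower bound follows.

*Equality.* Let $m,n\ge3$ and split each side into a singleton and its complement. Then $p=q=2$ and the codimension is $m+n-4$. Choose $\bar\pi$ positive and not a product, so that $r_{\rm out}>0$. On the large block set $S(x,y)=\delta\,\alpha(x)f(x)\beta(y)g(y)$, where $f,g$ are injective and have mean zero under $\alpha,\beta$. For small $\delta>0$ the coupling is positive and reduced.

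Plans that leave common mass in place show that $r_{\rm in}$ is at most the largest total variation distance between merged conditionals. This distance is $O(\delta)$, so it is below $r_{\rm out}$ for small $\delta$. These conditions persist on an open set of parameters, on which Theorem 1 excludes a positive eigen-pair. □

### A.5 Proof of Theorem 2

*Step 1: a linear program.* For rational $s\ge0$, consider

$$\text{maximize }\sum_ew(e)\quad\text{subject to}\quad w\ge0,\quad sw\le T(w)+\mathbf 1.\tag{7}$$

By Kantorovich duality, the constraint at $e=\{x,x'\}$ holds exactly when there are $f_e,g_e\in\mathbb R^Y$ with

$$sw(e)\le\langle\varphi_x,f_e\rangle+\langle\varphi_{x'},g_e\rangle+1,\qquad f_e(y)+g_e(y')\le w_Y(y,y')\quad\text{for all }y,y'.$$

The same holds for column pairs. Thus (7) is a linear program of polynomial size. For $s>r$ its unique optimal $w$ is $z_s$, by Lemma 1. For $s\le r$ it is unbounded, since every positive multiple of $u$ is feasible. Bisection on $[0,2]$ therefore finds a rational $s$ with $0<s-r\le2^{-j}$, together with the exact vector $z_s$, in time polynomial in $L$ and $j$.

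*Step 2: the required precision.* Let $N=|E|$ and let $D$ be the least common denominator of all conditionals. Put

$$G=(6D)^N,\qquad\Gamma=2G^{2N+1}.$$

Then $\log\Gamma$ is polynomial in $L$. Transport polytopes with integer margins have integer vertices, so $DM$ is an integer matrix for every policy.

By Cramer's rule, $R_M(s)(e)=p_{M,e}(s)/q_M(s)$ with $q_M(s)=\det(sDI-DM)$. Both are integer polynomials of degree at most $N$. The sum of the absolute coefficients of each is at most $(3D)^N$, because that sum is at most $3D$ in each row of the determinant.

Let $P\neq0$ be one of these polynomials and expand $P(r+t)=\sum_jP_j(r)t^j$. The $P_j$ are integer polynomials of degree at most $N$, and their absolute coefficients sum to at most $G$ in total. In particular $\sum_j|P_j(r)|\le G$.

The number $r$ is an eigenvalue of a policy. Hence $Dr$ is an algebraic integer of degree at most $N$, and all conjugates of $r$ have modulus at most $1$. So $D^NP_j(r)$ is an algebraic integer of degree at most $N$ whose conjugates have modulus at most $G^2$. If it is nonzero, the product of its conjugates has modulus at least $1$. This gives $|P_j(r)|\ge G^{-2N}$. For the first nonzero coefficient and $0<t\le1/\Gamma$ we obtain

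$$P(r+t)=P_j(r)\,t^j(1+\xi),\qquad|\xi|\le t\Gamma/2.\tag{8}$$

Thus no $q_M$ vanishes on $(r,r+1/\Gamma]$. On this interval the minimum in (5) runs over the policies with $\rho(M)=r$. For each of them, (8) gives

$$R_M(r+t)(e)=c_{M,e}\,t^{-k_{M,e}}(1+\xi),\qquad\frac2\Gamma\le c_{M,e}\le\frac\Gamma2,\qquad|\xi|\le2t\Gamma,$$

with an integer $k_{M,e}$. For $t\le\Gamma^{-5}$ this value lies between $t^{-k_{M,e}}/\Gamma$ and $\Gamma t^{-k_{M,e}}$. Only the least exponent can then attain the minimum in (5), and

$$\frac1\Gamma\le t^{k(e)}z_{r+t}(e)\le\Gamma,\qquad\left|\frac{t^{k(e)}z_{r+t}(e)}{c(e)}-1\right|\le2t\Gamma.\tag{9}$$

*Step 3: the test.* Compute $z_s$ for some $s$ with $0<t=s-r\le\Gamma^{-5}$. By (9), the ratio $\max z_s/\min z_s$ is at most $\Gamma^2$ if $k$ is constant, and at least $\Gamma^3$ otherwise. This decides existence. In the first case $v^*=c$, and $z_s/\max z_s$ approximates $v^*/\max v^*$ to relative error $8t\Gamma$. Requiring also $t\le\delta/(8\Gamma)$ proves (a).

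*Step 4: hardness of unlumpability.* A nontrivial lumping can be checked in polynomial time, so unlumpability is in coNP. We reduce from the NP-complete subset sum problem, with positive integers $a_1,\dots,a_n$ and a target $0<b<\sum a_i$. Put

$$g=\Big(a_1,\dots,a_n,\,-b,\,b-\sum a_i\Big),\qquad\pi(\pm,y)\propto(y+1)|g_y|\pm g_y\quad(1\le y\le n+2).$$

The two rows have equal mass, and the column conditionals are pairwise distinct. A lumping that keeps the rows apart is therefore trivial. A pair of partitions that merges the rows is a lumping exactly when $g$ sums to zero on every class of columns.

So $\pi$ is lumpable if and only if $g$ has a proper nonempty subset of sum zero. Such a subset contains exactly one of the two negative entries. It or its complement then exhibits a subset of the $a_i$ with sum $b$. Conversely, such a subset together with $-b$ has sum zero. This proves (b). □

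## B Proofs for Section 3

### B.1 The upper bounds in Theorem 3

By Theorem 1, $\varepsilon\in[0,1]$. Draw $(x,y),(x',y')$ independently from $\pi$, and put $A=d_X(x,x')$ and $B=\lambda d_Y(y,y')$. Rescale $d$ so that $\mathbb EA^2=2\sigma^2=1$.

Given $(y,y')$, the law of $(x,x')$ is $\psi_y\otimes\psi_{y'}$, which is a transport plan between $\psi_y$ and $\psi_{y'}$. The same holds with the sides exchanged. So (1) gives

$$\mathbb E[A^2\mid y,y']\ge B^2,\qquad\mathbb E[B^2\mid x,x']\ge(1-\varepsilon)A^2.$$

In particular $\mathbb EB^2\le1$. For a function $h\ge0$, multiply the first inequality by $h(B)$ and the second by $h(A)$. Taking expectations and adding yields

$$\mathbb E\big[(A^2-B^2)(h(A)-h(B))\big]\le\varepsilon\,\mathbb E[A^2h(A)].\tag{10}$$

The choice $h(t)=t^2$ gives (4), and also gives (3) when $\varepsilon=0$.

Let $\varepsilon>0$ and $\delta=\sqrt\varepsilon$. Write $\bar t$ for the point of $[\delta,1/\delta]$ nearest to $t$, and take $h(t)=\log(\bar t/\delta)\in[0,\log(1/\varepsilon)]$. The logarithmic mean is at most the arithmetic mean, so

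$$(A^2-B^2)(h(A)-h(B))\ge(\bar A^2-\bar B^2)(\log\bar A-\log\bar B)\ge2(\bar A-\bar B)^2 .$$

By (10), $\mathbb E(\bar A-\bar B)^2\le\frac12\varepsilon\log(1/\varepsilon)$. Split the interval between $A$ and $B$ at $\delta$ and $1/\delta$, and use $(t-1/\delta)_+\le\delta t^2/4$. This gives

$$|A-B|\le|\bar A-\bar B|+\delta+\tfrac\delta4(A^2+B^2).$$

Taking expectations and applying Cauchy–Schwarz twice,

$$\mathbb E|A-B|\le\sqrt\varepsilon\Big(\tfrac32+\sqrt{\tfrac12\log\tfrac1\varepsilon}\Big)\le\sqrt{2\varepsilon\big(\tfrac32+\log\tfrac1\varepsilon\big)}\le\sqrt{2\varepsilon\log(5/\varepsilon)}.$$

Since $d_{\rm GW}\le\frac12\mathbb E|A-B|$ and $\sigma=1/\sqrt2$, this is (3). □

### B.2 Optimality in Theorem 3

*The coupling.* Let $n$ be large and $H=\sum_{j=1}^n1/j$. Index $X$ by $0,\dots,n+1$ and $Y$ by $0,\dots,n$. Set $\psi_j=(1-p_j)\delta_j+p_j\delta_{j+1}$, with

$$\mu_Y(0)=\tfrac78,\quad p_0=\tfrac1{8H},\qquad\mu_Y(j)=\tfrac1{8jH},\quad p_j=\tfrac12\quad(1\le j\le n).$$

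Then $\mu_X(0)\ge\frac34$. The two-step kernel $\kappa_i=\sum_j\varphi_i(j)\psi_j$ is a birth–death chain, reversible for $\mu_X$. Its conductances $c_j=\mu_X(j)\kappa_j(j+1)=\mu_Y(j)p_j(1-p_j)$ satisfy

$$c_1=\frac1{32H},\qquad c_j=\frac{c_1}j\quad(j\ge1),\qquad c_0\ge c_1,\qquad\sum_jc_j\le\frac14 .$$

Let $\varepsilon>0$ be its spectral gap, the minimum of $\sum_jc_j(f(j+1)-f(j))^2/\operatorname{Var}_{\mu_X}f$ over nonconstant $f$. The function $i\mapsto i$ has variance at least $\mu_X(0)\sum_j\mu_Y(j)j^2\ge c_1n^2$. Hence

$$\varepsilon\le\frac1{4c_1n^2}\longrightarrow0.\tag{11}$$

*The eigen-pair.* Replacing the increments of a function by their absolute values preserves the numerator above and does not lower the variance. So there is a nondecreasing minimizer $f$. Write $\bar f$ for its mean, and normalize it by $f(0)=0$ and $\varepsilon\bar f=c_1$. It satisfies $\kappa f=(1-\varepsilon)f+\varepsilon\bar f$. Summing this equation against $\mu_X$ over $i\le j$ gives, with $\Delta_j=f(j+1)-f(j)$,

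$$c_j\Delta_j=\varepsilon\sum_{i\le j}\mu_X(i)\big(\bar f-f(i)\big).\tag{12}$$

The right side is positive for $0\le j\le n$, because $f$ is nondecreasing and nonconstant. So $f$ is strictly increasing, and so is $g(j)=f(j)+p_j\Delta_j$. Define

$$\lambda^4=1-\varepsilon,\qquad d_X(i,i')^2=|f(i)-f(i')|,\qquad\lambda^2d_Y(j,j')^2=|g(j)-g(j')|.$$

For $j<j'$ the support of $\psi_j$ lies weakly to the left of that of $\psi_{j'}$, and the same holds for the rows. Every plan therefore costs exactly the difference of the means. Since $\langle\psi_j,f\rangle=g(j)$ and $\langle\varphi_i,g\rangle=\kappa f(i)$, both equations in (1) hold.

*The right side of (3) stays bounded.* By (12), $c_j\Delta_j\le c_1$. Thus $\Delta_0\le1$ and $\Delta_j\le j$ for $j\ge1$, so $f(j)\le j^2$. It follows that $\sigma^2\le\bar f\le(n+1)^2$. Using $\varepsilon=c_1/\bar f$,

$$\sigma^2\varepsilon\log(5/\varepsilon)\le c_1\log\big(5(n+1)^2/c_1\big)=O(1).$$

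*The left side stays away from zero.* By (11), $\bar f\ge4c_1^2n^2\ge n$ for large $n$. Let $1\le j\le\sqrt n$. All terms in (12) are then nonnegative, and the term $i=0$ gives $\Delta_j\ge j/2$. Since $0\le g(0)\le\frac18$,

$$f(j)+\tfrac j8\le g(j)-g(0)\le f(j+1)-\tfrac j8 .$$

As $f(j+1)\le4j^2$, the number $\lambda d_Y(0,j)$ is at distance at least $\frac1{32}$ from the set $Z=\{\sqrt{f(i)}:i\in X\}$.

Let $F(t)=\min\{\frac1{32},\operatorname{dist}(t,Z)\}$, which is $1$-Lipschitz. Define $A,B$ as in Section B.1, but drawing from an arbitrary $\gamma$ with marginals $\mu_X,\mu_Y$. Then $F(A)=0$ if $x=0$ or $x'=0$. Also $F(B)=\frac1{32}$ if one of $y,y'$ is $0$ and the other lies in $[1,\sqrt n]$. The latter range has $\mu_Y$-mass $\frac1{16}+o(1)$. Therefore

$$\mathbb E|A-B|\ge\mathbb EF(B)-\mathbb EF(A)\ge\tfrac1{32}\Big(\tfrac7{64}-\tfrac1{16}-o(1)\Big).$$

This bound does not depend on $\gamma$. So $d_{\rm GW}$ is bounded below by a positive constant. □

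### B.3 Proof of Proposition 1

Let $\kappa_x=\sum_y\varphi_x(y)\psi_y$. Mix optimal plans between $\psi_y$ and $\psi_{y'}$ according to an optimal plan between $\varphi_x$ and $\varphi_{x'}$. By (1), this shows that $\mathcal W_2^{d_X}(\kappa_x,\kappa_{x'})\le\lambda^2d_X(x,x')$.

Put $J(x)=\mathcal W_2^{d_X}(\delta_x,\kappa_x)$. Then $\sum_x\mu_X(x)J(x)^2=2\bar\sigma_Y^2$, and the triangle inequality gives

$$(1-\lambda^2)\,d_X(x,x')\le J(x)+J(x').$$

Taking norms in $L^2(\mu_X\otimes\mu_X)$ yields $(1-\lambda^2)\sigma\le2\bar\sigma_Y$. The first claim follows from $\varepsilon\le2(1-\lambda^2)$.

If $d_X^2$ is a metric, the triangle inequality for $\mathsf{OT}^{d_X^2}$ gives $\varepsilon\,d_X(x,x')^2\le J(x)^2+J(x')^2$. Averaging proves the second claim. □

## C Details for Section 4

**Proof of Proposition 2.** The coupling is symmetric, and

$$\varphi_1-\varphi_2=b(1,-1,0),\quad\varphi_1-\varphi_3=\tfrac13(a+2b,\,2a-2b,\,-3a),\quad\varphi_2-\varphi_3=\tfrac13(a-b,\,2a+b,\,-3a).$$

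So merging $1$ and $2$ is a lumping $Q$. The two rows of the quotient are at total variation distance $a$, which gives $r_{\rm out}=a$. A plan from $\varphi_1$ to $\varphi_2$ that stays inside classes moves at least $|b|$ between $1$ and $2$, and this amount is attained. Hence $r_{\rm in}=|b|$.

If $|b|<a$, Theorem 1 excludes a solution. If $b=a$, then $\varphi_x-\varphi_{x'}=a(\delta_x-\delta_{x'})$, and the discrete metrics are a solution.

If $b=-a$, the last two differences are $\frac a3(-1,4,-3)$ and $\frac a3(2,1,-3)$. A plan that avoids the pair $\{1,2\}$ must balance each of the points $1$ and $2$ through the point $3$. A closed set avoiding $E_Q$ therefore contains $\{1,3\}$ and $\{2,3\}$ on both sides. In both directions its matrix dominates

$$\frac a3\begin{pmatrix}1&4\\2&1\end{pmatrix}.$$

Thus $r_{\rm av}\ge a(1+2\sqrt2)/3>a$, and there is no solution.

Let $|b|>a$. The matrix $P$ with rows $\varphi_x$ has eigenvectors $(1,1,1)$, $(1,1,-1)$ and $(2,-1,0)$, with eigenvalues $1$, $a$ and $b$. For any lumping, $P$ maps functions constant on the classes of either side to functions constant on the classes of the other. As $P$ is invertible, a nontrivial lumping has two classes on each side. On either side, a centred class indicator is then an eigenvector of $P^2$. The spectrum of $P^2$ is simple, and its only two-valued eigenvectors are multiples of $(1,1,-1)$. So $Q$ is the only nontrivial lumping, and Theorem 1 gives a solution. □

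**Proof of Proposition 3.** For $V\subseteq Y$,

$$(2p+1)\,\varphi_x(V)=2|V|+2\cdot1_V(x)-1_V(x+1).$$

For fixed $V$, this value determines both indicators. In a lumping, $x\sim_Xx'$ therefore implies $x\sim_Yx'$ and $x+1\sim_Yx'+1$. In the same way, $y\sim_Yy'$ implies $y\sim_Xy'$. The two partitions thus coincide and are translation invariant. Since $p$ is prime, the lumping is trivial.

The cost $v(z,z')=g(z-z')$ is a metric because its nonzero values lie in $[1,2]$. Common mass can therefore be cancelled before transporting. For $k\ne0$,

$$(2p+1)(\varphi_x-\varphi_{x+k})=2\delta_x+\delta_{x+k+1}-2\delta_{x+k}-\delta_{x+1}.$$

The sources $\{x,x+k+1\}$ are disjoint from the sinks $\{x+k,x+1\}$. Every source–sink cost is $g(k)$ or $g(1)\ge g(k)$, so moving the three units costs at least $3g(k)$. Moving two units from $x$ to $x+k$ and one unit from $x+k+1$ to $x+1$ attains this cost. The columns follow by the reflection $z\mapsto-z$. Hence $T(v)=3v/(2p+1)$. □
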